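# Optimal Pointwise Inference for the Heterogeneous Treatment Effect from a Censored Trial and Real-world Data, with and without Assumptions on the Bias

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mao, Yang, and Wang (2025) proved pointwise asymptotic normality for an estimator of the heterogeneous treatment effect that combines a right-censored trial with real-world data whose bias is smooth. They also showed that integration does not increase its variance. We strengthen these results in two directions. When the bias lies in a Sobolev ball, we obtain a uniform studentized normal limit for all smoothness orders above half the dimension. We find the asymptotic minimax excess length of one-sided intervals, including its constant, and a necessary and sufficient condition for the real-world data to reduce it. We then remove all smoothness assumptions on the bias. A second estimator is approximately normal outside a prescribed fraction $\xi$ of the covariate space, and its standard error adapts to the actual bias at a rate that we prove optimal for every small $\xi$. This rate can be polynomially faster than any attainable from the trial alone.

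**KEY WORDS**: Adaptive confidence interval; Data integration; Minimax optimality; Restricted mean survival time; Sieve approximation.

## 1. Introduction

A randomized clinical trial (RCT) identifies the heterogeneous treatment effect (HTE) $\tau(x)$, but is rarely large enough to give a short interval for it. Real-world data (RWD) are more plentiful. They identify only $\tau+\lambda$, where the bias function $\lambda$ absorbs confounding and other differences between the sources. Kallus, Puli, and Shalit (2018), Wu and Yang (2022), and Yang et al. (2025) borrow from the RWD by modelling $\lambda$.

Mao, Yang, and Wang (2025; hereafter MYW) treat censored outcomes, with Sobolev penalties of orders $m_1$ and $m_0$ on $\tau$ and $\lambda$ in dimension $p$. Their main result, Theorem 4.3 with Corollary 4.1, is pointwise asymptotic normality at a fixed law. It requires comparable sample sizes and a Donsker condition. Their Condition S8 and the undersmoothing in the corollary together force $m_s>(3+\sqrt5)p/4$. Their Theorem 4.4 is a weak variance inequality, and its two sides agree to first order when the sieve for $\lambda$ contains the sieve for $\tau$. It is therefore left open how much the RWD can contribute to an interval, and whether the smoothness of $\lambda$ must be known.

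Cai and Pu (2024) and Lin and Reimherr (2024) give adaptive estimation rates in related transfer models. Jung and Yang (2026) reduce variance under arbitrary confounding while keeping the trial's target, and Cui and Yang (2026) use a trial to test an observational HTE estimate. For scalar parameters, Chen, Zhang, and Ye (2021) and Meng and Li (2026) show that data with unrestricted bias cannot improve the order of an honest interval. Confidence balls are studied in *Honest Confidence Balls with Auxiliary Data* (2026). These works do not give optimal pointwise intervals for the HTE.

This paper answers both questions.

- **Restricted bias.** Normality holds uniformly, for all $m_s>p/2$, with no Donsker condition and arbitrarily large RWD. The resulting one-sided interval attains the minimax constant among all procedures for the censored data. With comparable sample sizes, the RWD reduce this constant exactly when $m_0>m_1$, or when $m_0=m_1$ and the ball for $\lambda$ is smaller than the ball for $\tau$.
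- **Unrestricted bias.** If coverage may fail on a fraction $\xi$ of the covariate space, then $\lambda$ may be any bounded measurable function. We find the optimal order of the length as a function of both sample sizes, $\xi$, and the unknown smoothness of $\lambda$, with no logarithmic gap.

The first part uses the modulus of continuity method of Donoho (1994) and Armstrong and Kolesár (2018), and the efficient score of Robins and Rotnitzky (1992). The coverage criterion of the second part is that of Hall and Horowitz (2013); some relaxation is needed for adaptation (Low, 1997). Estimating a squared norm to calibrate a confidence set, and the resulting doubling of smoothness, are known from the one-sample work of Robins and van der Vaart (2006) and Cai, Low, and Ma (2014). The mixture bound is in the style of Ingster and Suslina (2003).

Section 2 sets out the model, and Section 3 constructs the estimators. Section 4 states the results, Section 5 evaluates them in an example, and Section 6 discusses limitations. Conditions and proofs are in the Appendices.

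## 2. Preliminaries

### 2.1 Notations: HTE and data structure

A record is $(Y,\Delta,X,A,S)$. Here $Y=T\wedge C$ and $\Delta=1(T\le C)$ for failure time $T=T(A)$ and censoring time $C$, the covariate $X$ lies in $\Omega=[0,1]^p$, and $A$ is a binary treatment. We observe independent samples of $n_1$ trial records ($S=1$) and $n_0$ real-world records ($S=0$), and put $n=n_1+n_0$. For a horizon $L$, let $T_L=T\wedge L$, $Y_L=Y\wedge L$, and
$$\tau(x)=E\{T(1)\wedge L-T(0)\wedge L\mid X=x,S=1\}.$$

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(\Omega)$, and $|E|$ for Lebesgue measure. On the Sobolev space $H^m$, set
$$\langle f,g\rangle_m=\sum_{|k|=m}\frac{m!}{k!}\langle f^{(k)},g^{(k)}\rangle,\qquad |f|_m^2=\langle f,f\rangle_m .$$
This is the penalty of MYW. The orders $m_1,m_0>p/2$ are integers, and the radii $R_1,R_0>0$ are fixed. The symbols $\lesssim$ and $\asymp$ hide constants that do not depend on the sample sizes. Finally, $\Phi$ is the standard normal distribution function and $z_\beta=\Phi^{-1}(\beta)$.

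### 2.2 Identifiability of the HTE

We keep the identifying assumptions of MYW, which concern only the trial.

**Assumption 1.** The propensity $e(X)=P(A=1\mid X,S=1)$ is bounded away from 0 and 1. In the trial, each $T(a)\wedge L$ is mean independent of $A$ given $X$.

**Assumption 2.** In the trial, $T\perp C\mid(X,A)$ and $P(Y\ge L\mid X,A)>0$.

Let $G_T$ and $G_C$ be the survival functions of $T$ and $C$ given $(X,A)$ in the trial. We take them and their estimates to be continuous and positive on $[0,L]$. Let $B(t)=E(T_L\mid T_L>t,X,A)$, $\mu_A=B(0)$, and $\tilde\Delta=1(T_L\le C)$. The transformation of Rubin and van der Laan (2007) is
$$\tilde T_L=\frac{\tilde\Delta Y_L+(1-\tilde\Delta)B(Y_L)}{G_C(Y_L)}-\int_0^{Y_L}B\,d(1/G_C).\tag{2.1}$$
(The augmentation has the opposite sign to the one printed in MYW; this sign gives (2.2).) The pseudo-outcome is
$$D=\frac{A-e}{e(1-e)}(\tilde T_L-\mu_A)+\mu_1-\mu_0\ \text{ in the RCT},\qquad D=Y_L\ \text{ in the RWD}.$$
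Any fixed bounded function of a real-world record may replace $Y_L$. The bias function is $\lambda(x)=E(D\mid X=x,S=0)-\tau(x)$.

Let $\hat T_L$ and $\hat D$ use nuisance estimates from a separate training sample, on which we condition. Put $h=G_C/\hat G_C$. The uncensored term of $\hat T_L$ has conditional mean $E\{T_Lh(T_L)\mid X,A\}=\mu_A+\int_0^LBG_T\,dh$. The other two terms together have mean $-\int_0^L\hat BG_T\,dh$. Hence
$$E(\hat T_L\mid X,A)-\mu_A=\Theta_A(X):=\int_0^L(B-\hat B)G_T\,d(G_C/\hat G_C).\tag{2.2}$$
Writing $r_s(x)=E(\hat D\mid X=x,S=s)$, we have
$$r_1=\tau+\Gamma,\qquad r_0=\tau+\lambda ,$$
where $\Gamma$ is the nuisance remainder. When $e$ is known, $\Gamma=\Theta_1-\Theta_0$, which vanishes if either survival model is correct.

## 3. Estimation methodology

### 3.1 Preliminary sieve fits

Fix integers $F\ge2$ and $d>m_1\vee m_0$. Level $j\ge0$ consists of the $M_j=2^{jp}$ dyadic cubes of side $2^{-j}$, which form nested partitions of $\Omega$. Let $P_j$ be the $L_2$ projection onto functions that are polynomials of degree less than $d$ on each such cube. Write $P_j(x,\cdot)$ for its kernel and $Q_j=P_{j+1}-P_j$.

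Put $N_s=n_s/(F+4)$ and $n_s'=FN_s$. The first $\lfloor N_s\rfloor$ records of source $s$ go into the training sample. It supplies the nuisance estimates and working weights $w_s(x)$, which ideally estimate the covariate density divided by the conditional variance of $D$. From the remaining records, form $F+2$ folds with independent Poisson($N_s$) sizes. If the records run out, which has exponentially small probability, return an arbitrary answer.

Let $j_s$ be the largest level with $N_s/M_{j_s}\ge\log^2n_s$, and put $\Pi_s=P_{j_s}$. On each cube $I$ of that level, choose a polynomial basis $\varphi$ with $|I|^{-1}\int_I\varphi\varphi^{\rm T}$ equal to the identity. Regress $\hat D$ on $\varphi(X)$ by least squares, using the records of fold $i$ in $I$. Set the fit to zero if $(N_s|I|)^{-1}\sum\varphi(X)\varphi(X)^{\rm T}$ has an eigenvalue below $1/(2c_*)$, with $c_*$ as in Condition S1. Call the resulting function $\check r_{s,i}$, and put $\check r_s=F^{-1}\sum_{i\le F}\check r_{s,i}$.

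Both of our estimators have the form
$$U(\ell)=\langle\check r_1,\ell_1\rangle+\langle\check r_0,\ell_0\rangle .$$
The variance estimator $\hat V(\ell)$ is $F^{-1}$ times the sum, over $s$ and the cubes $I$ of level $j_s$, of the sample variance of $\{\int_I\check r_{s,i}\ell_s:i\le F\}$.

### 3.2 The estimator under restricted bias

Fix $x_0\in\Omega$ and $\delta>0$. Let $(f,g)$ maximize $f(x_0)$ subject to
$$\int_\Omega\{n_1'w_1f^2+n_0'w_0(f+g)^2\}\le\delta^2,\qquad|f|_{m_1}\le R_1,\qquad|g|_{m_0}\le R_0.\tag{3.1}$$
The feasible set is bounded, closed, and convex in $H^{m_1}\times H^{m_0}$, and zero is strictly feasible. So a maximizer exists, with Lagrange multipliers $\zeta,\gamma_1,\gamma_0\ge0$. Put $\ell_1=\zeta n_1'w_1f$ and $\ell_0=\zeta n_0'w_0(f+g)$. The first-order condition says that, for all $(f',g')\in H^{m_1}\times H^{m_0}$,
$$f'(x_0)=\langle\ell_1,f'\rangle+\langle\ell_0,f'+g'\rangle+\gamma_1\langle f,f'\rangle_{m_1}+\gamma_0\langle g,g'\rangle_{m_0}.\tag{3.2}$$
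Taking $(f',g')=(1,0)$ shows that $\zeta>0$, so the first constraint is active. Define
$$\hat\tau(x_0)=U(\ell),\qquad\hat V=\hat V(\ell),\qquad\hat b=\gamma_1R_1^2+\gamma_0R_0^2 .$$
When $\gamma_1,\gamma_0>0$, this is the value at $x_0$ of the doubly penalized least squares estimator of MYW, applied to the preliminary fits with penalties $\gamma_s/\zeta$.

### 3.3 The estimator under unrestricted bias

Write $m=m_1$. Choose $\xi\in(0,1]$, which may depend on the sample sizes, and a fixed tolerance $\eta\in(0,1)$. Define
$$a_j=2^{-jm}(\xi^{-1}\wedge M_j)^{1/2},\quad\epsilon_j=(M_j/n_1)^{1/2},\quad\bar\epsilon_j=(M_j/n)^{1/2},\quad s_j=M_j^{1/4}n_1^{-1/2}.$$
These are the approximation error at most points, the trial noise, the pooled noise, and the accuracy with which the trial measures $\|Q_j\lambda\|$. Let $J^*=\min\{j:a_j\le\eta\bar\epsilon_j\}$. For $K\ge0$, put
$$v_K=\epsilon_K\vee\bar\epsilon_{J^*},\qquad J_K=\min\{j\ge K:a_j\le\eta v_K\},\qquad\mathcal J_K=\{K,\dots,J_K-1\}.$$

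The RWD will be used only at the levels in $\mathcal J_K$, and the two spare folds select $K$. With $\check\lambda_i=\check r_{0,i}-\check r_{1,i}$, set
$$\hat\rho_j=\{0\vee\langle Q_j\check\lambda_{F+1},Q_j\check\lambda_{F+2}\rangle\}^{1/2},\qquad\hat\Lambda(K)=\xi^{-1/2}\sum_{j\in\mathcal J_K}(\hat\rho_j+s_j/\eta),$$
and $\hat K=\min\{K:\hat\Lambda(K)\le\eta v_K\}$. Let $\kappa=n_0w_0/(n_0w_0+n_1w_1)$. With $K=\hat K$ and $J=J_K$, the estimator is
$$\tilde\tau(x)=P_J\check r_1(x)+\kappa(x)\,(P_J-P_K)(\check r_0-\check r_1)(x).$$
It equals $U(\ell)$ for
$$\ell_0=\kappa(x)(P_J-P_K)(x,\cdot),\qquad\ell_1=P_J(x,\cdot)-\ell_0,\tag{3.3}$$
and we put $\tilde V(x)=\hat V(\ell)$. The procedure does not use $m_0$ or either radius, apart from the choice of $d$.

## 4. Asymptotic properties

Limits are taken as $n_1\to\infty$. Unless it is declared fixed, the law may vary with the sample sizes, so the conclusions are uniform. Assumptions 1–2 hold throughout. Put
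$$\phi_m(N)=N^{-(2m-p)/(4m)},\qquad\phi_n^*=\phi_{m_1}(n)+\phi_{m_1\vee m_0}(n_1).$$

**Theorem 4.1.** *Suppose Conditions S1–S3 in Appendix B hold, $|\tau|_{m_1}\le R_1$, and $|\lambda|_{m_0}\le R_0$. For every $x_0\in\Omega$ there is a random $b_n$ with $|b_n|\le\hat b$ such that*
$$\{\hat\tau(x_0)-\tau(x_0)-b_n\}/\hat V^{1/2}\rightsquigarrow N(0,1).$$
*With probability tending to one, $\hat V^{1/2}\asymp\phi_n^*$ and $\hat b\lesssim\phi_n^*$. For a fixed law with $\tau\in H^{m_1}$ and $\lambda\in H^{m_0}$, the limit holds with $b_n=0$, whatever radii are used.*

The last sentence gives the conclusion of MYW's Corollary 4.1 for the HTE under only $m_s>p/2$, the range in which point evaluation is continuous.

We next show that the constant cannot be improved. Let $q_s$ and $\sigma_s^2$ be the covariate densities and limiting conditional variances of Condition S4. Let $\omega_n$ be the value of (3.1) with $n_sq_s/\sigma_s^2$ in place of $n_s'w_s$.

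A *reference law* $P^\circ$ is a fixed law with the following properties: $G_T(L)$ and $G_C(L)$ are bounded away from zero; $q_s$ and $\sigma_s^2(x)={\rm Var}(D\mid X=x,S=s)$ are continuous and positive; and $|\tau^\circ|_{m_1}=|\lambda^\circ|_{m_0}=0$. Lemma S2 constructs, for uniformly small $f$ and $g$, a law $P_{f,g}$ with HTE $\tau^\circ+f$ and bias $\lambda^\circ+g$. For these laws, $\Gamma=0$ when the nuisance functions of $P^\circ$ are used. Our lower bounds allow randomized procedures that know $P^\circ$.

**Theorem 4.2.** *Let $0<\alpha<\beta<1$, $\delta=(z_{1-\alpha}+z_\beta)/2$, and $0<\varepsilon<1$.*

*(a) Under the hypotheses of Theorem 4.1 and Condition S4, the bound $\underline\tau=\hat\tau(x_0)-\hat b-z_{1-\alpha}\hat V^{1/2}$ satisfies*
$$\liminf P\{\underline\tau\le\tau(x_0)\}\ge1-\alpha,\qquad\liminf P\{\tau(x_0)-\underline\tau\le2(1+\varepsilon)(1+4/F)^{1/2}\omega_n\}\ge\beta .$$

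*(b) For each reference law there are sequences $P_n^\pm$ in the family $P_{f,g}$ that satisfy the hypotheses of (a) with the nuisance functions and weights of $P^\circ$, and have the following property. Every lower confidence bound $\underline\tau$ with asymptotic coverage at least $1-\alpha$ under $P_n^-$ satisfies*
$$\limsup P_n^+\{\tau(x_0)-\underline\tau\le2(1-\varepsilon)\omega_n\}<\beta .$$

Since $F$ is arbitrary, the minimax $\beta$-quantile of excess length is $2\omega_n\{1+o(1)\}$. The same proof shows that the trial-only optimum is $2\omega_n^{\rm rct}\{1+o(1)\}$, where $\omega_n^{\rm rct}$ is defined with the RWD term deleted.

When $n_1/n$ has a limit in $(0,1)$, write $\mathcal I_s(x)=\lim(n_s/n)q_s(x)/\sigma_s^2(x)$ for the local information in source $s$.

**Theorem 4.3.** *Suppose $n_1/n$ has a limit in $(0,1)$ and $x_0$ is an interior point, and let $\mathcal I_s=\mathcal I_s(x_0)$. Then*
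$$\omega_n/\omega_n^{\rm rct}\to(\mathcal I_1/\mathcal I^*)^{(2m_1-p)/(4m_1)},$$
*where:*

*(a) $\mathcal I^*=\mathcal I_1+\mathcal I_0$ if $m_0>m_1$;*

*(b) $\mathcal I_1<\mathcal I^*\le\mathcal I_1+(1-R_0/R_1)^2\mathcal I_0$ if $m_0=m_1$ and $R_0<R_1$, with the exact value given by (D.3);*

*(c) $\mathcal I^*=\mathcal I_1$ in all other cases.*

A first-order gain in the minimax length at a prescribed point thus requires knowing in advance that the bias is smoother or smaller than the HTE. The next theorem needs no such knowledge. Recall that $m=m_1$, and define
$$\psi(N)=\min\{N^{-m/(2m+p)}\xi^{-p/(4m+2p)},\ \phi_m(N)\},$$
$$W_n=\psi(n)+\min\left\{\psi(n_1),\ n_1^{-m_0/(2m_0+p)}\xi^{-p/(4m_0+2p)}+\xi^{-1/2}n_1^{-2m/(4m+p)}\right\}.$$

**Theorem 4.4.** *Suppose Conditions S1–S3 hold and $|\tau|_m\le R_1$. No assumption is made on $\lambda$.*

*(a) There are nonrandom sets $E_n\subset\Omega$ with $|E_n|\le\xi$, and a constant $c_1$ that does not depend on $\eta$ or $\xi$, such that*
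$$\sup_{x\notin E_n}\sup_z\left|P\left\{\frac{\tilde\tau(x)-\tau(x)}{\tilde V(x)^{1/2}}\le z\right\}-\Phi(z)\right|\le c_1\eta+o(1).$$

*(b) Both $\tilde V(x)$, for each $x$, and $\int_\Omega\tilde V$ are $O_P\{\psi(n_1)^2\}$. If in fact $|\lambda|_{m_0}\le R_0$, they are $O_P(W_n^2)$.*

*(c) Suppose the law and $\xi$ are fixed, Condition S4 holds, $n_1/n$ has a limit in $(0,1)$, and $\lambda\in H^m$. Then $P(J_{\hat K}=J_0)\to1$, and for every $x$,*
$$\frac{\tilde V(x)}{{\rm Var}\{P_{J_0}\check r_1(x)\}}\to\frac{\mathcal I_1(x)}{\mathcal I_1(x)+\mathcal I_0(x)}\quad\text{in probability}.$$

Letting $\eta\to0$ slowly turns (a) into an exact normal limit, at the cost of an arbitrarily slowly growing factor in (b). In (c), the denominator is the variance, given the training sample, of the trial-only estimator at the same resolution. The limit is the ratio that pooling would give if the RWD were known to be unbiased.

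**Theorem 4.5.** *Fix a reference law and let $\xi\le1/20$. Suppose the intervals ${\rm CI}(x)$ satisfy*
$$\big|\{x:P_{f,g}(\tau(x)\in{\rm CI}(x))<3/4\}\big|\le\xi$$
*for every $P_{f,g}$ with $|f|_m\le R_1$. Then under some such law that also has $|g|_{m_0}\le R_0$, the average length $\int_\Omega|{\rm CI}(x)|\,dx$ is at least $cW_n$ with probability at least $1/20$. The constant $c>0$ does not depend on $n_1$, $n_0$, or $\xi$. For intervals that use the trial alone, the same holds with $\psi(n_1)$ in place of $W_n$.*

**Remark 4.1.** Theorems 4.4 and 4.5 show that $W_n$ is the optimal order. Comparing the terms of $W_n$ for $m_0>m$ gives
$$W_n=o\{\psi(n_1)\}\quad\text{if and only if}\quad n_0/n_1\to\infty\ \text{ and }\ \xi\,n_1^{p/(4m+p)}\to\infty .$$
For fixed $\xi$ and $m_0\ge2m$, the rate is that of a trial of size $n\wedge n_1^{(4m+2p)/(4m+p)}$.

## 5. Numerical illustration

Take $p=m_1=2$, a case outside Corollary 4.1 of MYW, and suppose that the bias has smoothness $m_0=4$. The theorems give the following optimal orders of interval length.

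| Coverage required | Trial alone | Trial and RWD |
|---|---|---|
| Every point, $m_0$ known | $n_1^{-1/4}$ | $n^{-1/4}+n_1^{-3/8}$ |
| All but a small fixed fraction, for every bias | $n_1^{-1/3}$ | $n^{-1/3}+n_1^{-2/5}$ |

With comparable sample sizes and $\mathcal I_0=2\mathcal I_1$, the length ratio in Theorem 4.3 is $3^{-1/4}\approx0.76$, and the variance ratio in Theorem 4.4(c) is $1/3$.

## 6. Discussion

The value of biased RWD depends on the coverage that is demanded. At a prescribed point it is determined by prior knowledge of the bias. Outside a small set, the trial can measure the bias well enough to replace that knowledge.

Several limitations remain. The results concern the HTE, not joint inference for $(\tau,\lambda)$, and are stated on a cube. The exact constant is for one-sided intervals, while Theorems 4.4 and 4.5 match up to constants. The set $E_n$ is unknown to the analyst. The estimators use sample splitting, and we have not studied their finite-sample performance.

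## Appendices

### Appendix A: Technical details and notations

Let $p/2<k\le d$, let $I$ be a cube of level $j$, and let $|f|_{k,I}$ be the seminorm over $I$. The Bramble–Hilbert lemma (Dupont and Scott, 1980), Sobolev embedding, and scaling give
$$\|f-P_jf\|\lesssim2^{-jk}|f|_k,\qquad\sup_I|f-P_jf|\lesssim2^{-jk}M_j^{1/2}|f|_{k,I}.\tag{A.1}$$
Scaling also gives $M_j\le\|P_j(x,\cdot)\|^2\lesssim M_j$ and $\|P_j(x,\cdot)\|_\infty\lesssim M_j$. Choosing $2^{-jk}\asymp N^{-1/2}$, we obtain for $N\ge1$ that
$$\|f\|\lesssim N^{-1/2}\ \text{ and }\ |f|_k\lesssim1\quad\Longrightarrow\quad\|f\|_\infty\lesssim\phi_k(N).\tag{A.2}$$
We also use the interpolation inequality $|f|_{k'}\lesssim\|f\|+|f|_k$ for $k'\le k$. Since $k>p/2$,
$$2^{-j_sk}=o(n_s^{-1/2}).\tag{A.3}$$

### Appendix B: Conditions

The constant $c_*\ge1$ is fixed, and moments of $\hat D$ are conditional on the training sample.

**Condition S1.** $n_0\ge n_1/c_*$, and the density $q_s$ of $X$ given $S=s$ takes values in $[1/c_*,c_*]$.

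**Condition S2.** $|\hat D|\le c_*$, ${\rm Var}(\hat D\mid X,S)\ge1/c_*$, and $1/c_*\le w_s\le c_*$.

**Condition S3.** $\|\Gamma\|=o_P(n_1^{-1/2})$.

**Condition S4.** The $q_s$ are fixed and continuous. For fixed continuous positive functions $\sigma_s^2$, we have ${\rm Var}(\hat D\mid X=x,S=s)\to\sigma_s^2(x)$ and $w_s(x)\to q_s(x)/\sigma_s^2(x)$, uniformly in $x$ and in probability.

Condition S3 is the product-rate requirement corresponding to Condition S10 of MYW. Condition S4 is used only for exact constants.

In the upper bounds we condition on the training sample. We restrict it to an event of probability tending to one on which the remainders in S3, and in S4 when assumed, are bounded by deterministic $o(\cdot)$ sequences. We also extend both samples to infinite sequences, which changes probabilities by $o(1)$. The folds are then independent Poisson processes, so the fits are independent across cubes, folds, and sources.

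### Appendix C: Lemmas

Put $\bar r_s=E\check r_{s,i}$ and $V(\ell)={\rm Var}\,U(\ell)$.

**Lemma S1.** *Assume Conditions S1–S2, and let $\ell$ be nonrandom.*

*(a) $\|\bar r_s-r_s\|\lesssim\|r_s-\Pi_sr_s\|+o(n_s^{-1/2})$.*

*(b) ${\rm Var}\langle\check r_{s,i},\ell_s\rangle\asymp\|\Pi_s\ell_s\|^2/n_s$. If Condition S4 holds and $\|r_s-\Pi_sr_s\|=o(n_s^{-1/2})$ for both $s$, then*
$$V(\ell)=\{1+o(1)\}\sum_s\frac1{n_s'}\int_\Omega(\Pi_s\ell_s)^2\,\frac{\sigma_s^2}{q_s}.$$

*(c) $\hat V(\ell)$ is unbiased for $V(\ell)$. If $\|\ell_s\|_\infty(\log n_s)/n_s=o\{V(\ell)^{1/2}\}$ for both $s$, then $\hat V(\ell)/V(\ell)\to1$ in probability and $\{U(\ell)-EU(\ell)\}/V(\ell)^{1/2}\rightsquigarrow N(0,1)$.*

*Proof.* Fix a source, a fold, and a cube $I$ of level $j_s$. Let $\nu=N_s|I|\asymp\log^2n_s$. Let $\hat\Sigma=\nu^{-1}\sum\varphi(X)\varphi(X)^{\rm T}$ and $\Sigma=E\hat\Sigma$, whose eigenvalues lie in $[1/c_*,c_*]$. The event $\mathcal G$ that the fit is retained satisfies $P(\mathcal G^c)\lesssim e^{-c\nu}$, by Bernstein's inequality for Poisson sums. Write $\hat\theta$ for the fitted coefficient vector.

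Let $\theta'$ be the coefficient vector of $\Pi_sr_s$. Conditioning on the covariates gives
$$E\hat\theta-\theta'=E\Big[1_{\mathcal G}\hat\Sigma^{-1}\nu^{-1}\sum\varphi(X)(r_s-\Pi_sr_s)(X)\Big]-\theta'P(\mathcal G^c).$$
Its norm is $\lesssim|I|^{-1}\int_I|r_s-\Pi_sr_s|+e^{-c\nu}$. Squaring, multiplying by $|I|$, and summing over cubes proves (a).

Let $\theta$ be the population least squares coefficient, which is bounded, and put $Z=\nu^{-1}\sum\varphi(X)\{\hat D-\varphi(X)^{\rm T}\theta\}$. Both $Z$ and $\hat\Sigma-\Sigma$ are centred Poisson sums of bounded terms, with $L_8$ norms $\lesssim\nu^{-1/2}$. In the identity
$$\hat\theta-\theta=\Sigma^{-1}Z+(\hat\Sigma^{-1}-\Sigma^{-1})Z1_{\mathcal G}-(\theta+\Sigma^{-1}Z)1_{\mathcal G^c},$$
the last two terms therefore have $L_4$ norm $\lesssim\nu^{-1}$. It follows that $E|\hat\theta-E\hat\theta|^4\lesssim\nu^{-2}$ and
$$\nu\,{\rm Cov}(\hat\theta)=\Sigma^{-1}\Xi\Sigma^{-1}+O(\nu^{-1/2}),\qquad\Xi=\frac1{|I|}\int_I\varphi\varphi^{\rm T}\{{\rm Var}(\hat D\mid X,S=s)+(r_s-\varphi^{\rm T}\theta)^2\}q_s .$$
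The eigenvalues of $\Xi$ are bounded above and away from zero.

Under the extra hypotheses of (b), the average of $(r_s-\varphi^{\rm T}\theta)^2$ over $I$ is $\lesssim|I|^{-1}\|r_s-\Pi_sr_s\|^2=o(1)$. Then $\nu\,{\rm Cov}(\hat\theta)$ is $\sigma_s^2/q_s$ times the identity, up to a uniform $o(1)$. Now $\int_I\check r_{s,i}\ell_s=\hat\theta^{\rm T}\int_I\varphi\ell_s$ and $|\int_I\varphi\ell_s|^2=|I|\int_I(\Pi_s\ell_s)^2$. Summing over cubes proves (b).

The variables $\int_I\check r_{s,i}\ell_s$ are independent and have uniformly bounded kurtosis. Each has variance $\lesssim\|\ell_s\|_\infty^2|I|/n_s$, which is $o\{V(\ell)\}$ under the hypothesis of (c). Lyapunov's theorem gives the normal limit. Unbiasedness is that of the sample variance. The variance of $\hat V(\ell)$ is bounded by a constant times the sum of the squared cube variances, which is $o\{V(\ell)^2\}$. ∎

By (a), (A.1), (A.3), and Condition S3,
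$$\|\bar r_1-\tau\|=o(n_1^{-1/2}),\qquad\|\bar r_0-r_0\|=o(n_0^{-1/2}).\tag{C.1}$$
The first bound needs only $|\tau|_{m_1}\lesssim1$. The second also needs $|\lambda|_k\lesssim1$ for some $k\in(p/2,d]$.

**Lemma S2.** *Let $P^\circ$ be a reference law, and compute $D$ under it. If $\|f\|_\infty+\|g\|_\infty$ is below a positive constant, there is a law $P_{f,g}$ satisfying Assumptions 1–2, with HTE $\tau^\circ+f$ and bias $\lambda^\circ+g$. It has the same covariate laws as $P^\circ$, and the same treatment and censoring mechanisms in the trial. The likelihood ratio of one observed record is*
$$1+\{f(X)+(1-S)g(X)\}\,\frac{D-E^\circ(D\mid X,S)}{\sigma_S^2(X)}.\tag{C.2}$$

*Proof.* In the RWD, use (C.2) as the definition. It shifts the conditional mean of $D$ by $f+g$.

In the trial, fix $(X,A)$. Let $\mathcal M_t$ equal $T_L$ if $T_L\le t$, and $B(t)$ otherwise. This is the martingale of conditional expectations of $T_L$ given its history to time $t$, and its variation is at most $2L$. Thus $\mathcal H_t=\int_0^td\mathcal M/G_C$ is a bounded centred martingale, constant after $T_L$. Integration by parts in (2.1) gives $\mathcal H_{Y_L}=\tilde T_L-\mu_A$. If $T_L\le C$, then $\mathcal H_L=\mathcal H_{Y_L}$. If $T_L>C$, Assumption 2 and the martingale property give $E(\mathcal H_L\mid Y,\Delta)=\mathcal H_C$. In both cases $E(\mathcal H_L\mid Y,\Delta)=\tilde T_L-\mu_A$.

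Multiply the conditional law of $T$ given $(X,A)$ by
$$1+\frac{f(X)}{\sigma_1^2(X)}\,\frac{A-e}{e(1-e)}\,\mathcal H_L .$$
Give $T(a)$ the resulting law for $A=a$, independently of $(A,C)$ given $X$. Taking conditional expectations shows that the observed likelihood ratio is (C.2). Hence $D$ has conditional mean $\tau^\circ+f$ under the new law. Since $e$ and $G_C$ are unchanged, (2.2) shows that this mean is the new HTE. ∎

### Appendix D: Proofs

#### D.1 Proof of Theorem 4.1

Write $\hat\omega(\delta)$ for the value of (3.1). Substituting $(f,g)$ in (3.2) and using complementary slackness gives
$$\hat\omega(\delta)=\zeta\delta^2+\hat b.\tag{D.1}$$

*Step 1: the order of $\hat\omega$.* We claim that, for each fixed $\delta$ and large $n_1$,
$$\hat\omega(\delta)\asymp\phi_{m_1}(n/\delta^2)+\phi_{m_1\vee m_0}(n_1/\delta^2),\tag{D.2}$$
with constants independent of $\delta$. Feasible pairs satisfy $\|f\|+\|g\|\lesssim\delta n_1^{-1/2}$ and $\|f+g\|\lesssim\delta n^{-1/2}$. By interpolation, $|f+g|_{m_1\wedge m_0}\lesssim1$. For the upper bound, apply (A.2) to $f$ if $m_0\le m_1$, and to $f+g$ and $g$ otherwise.

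For the lower bound, let $f$ be a small multiple of $h^{k-p/2}$ times a smooth bump of width $h$ at $x_0$. Take $g=0$, $k=m_1$, and $h^{2k}=\delta^2/n$ for the first term. Take $g=-f$, $k=m_1\vee m_0$, and $h^{2k}=\delta^2/n_1$ for the second.

By (D.2), $\hat\omega(k_0\delta)\ge2\hat\omega(\delta)$ for a large constant $k_0$. Substitute a maximizer for $k_0\delta$ in (3.2). The Cauchy–Schwarz inequality gives $\hat\omega(k_0\delta)\le k_0\zeta\delta^2+\hat b$. With (D.1), this yields $\zeta\delta^2\ge\hat\omega(\delta)/k_0$. Therefore $\zeta\asymp\phi_n^*$ and $\hat b\lesssim\phi_n^*$.

*Step 2: variance and normality.* Put $f_1=f$ and $f_0=f+g$. We have $\|\ell_s\|\lesssim\zeta n_s^{1/2}$, so $V(\ell)\lesssim\zeta^2$ by Lemma S1(b). By (A.1) and (A.3), $\|f_s-\Pi_sf_s\|=o(n_s^{-1/2})$. Hence
$$\zeta\delta^2=\sum_s\langle\ell_s,f_s\rangle=\sum_s\langle\Pi_s\ell_s,f_s\rangle+o(\zeta)\lesssim V(\ell)^{1/2}+o(\zeta).$$
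Thus $V(\ell)\asymp\zeta^2$. By (A.2), $\|f_s\|_\infty\lesssim n_s^{-c}$ for some $c>0$. So $\|\ell_s\|_\infty(\log n_s)/n_s=o(\zeta)$, and Lemma S1(c) applies.

*Step 3: bias.* Equations (3.2) and (C.1) give
$$EU(\ell)-\tau(x_0)=b_n+o(\zeta),\qquad b_n=-\gamma_1\langle f,\tau\rangle_{m_1}-\gamma_0\langle g,\lambda\rangle_{m_0}.$$
On the stated balls, $|b_n|\le\hat b$. Finally, $f$ and $g$ are bounded in their Sobolev spaces and tend to zero in $L_2$, so they tend to zero weakly. For a fixed law this gives $b_n=o(\gamma_1+\gamma_0)=o(\zeta)$. ∎

#### D.2 Proof of Theorem 4.2

(a) Coverage follows from Theorem 4.1. Under Condition S4, $w_s$ is uniformly within $o(1)$ of a function that is constant on each cube of level $j_s$. Multiplication by such a function commutes with $\Pi_s$. So $\|\ell_s-\Pi_s\ell_s\|=o(\zeta n_s^{1/2})$, and Lemma S1(b) gives $V(\ell)=\{1+o(1)\}\zeta^2\delta^2$.

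By Theorem 4.1, with limiting probability at least $\beta$ the excess length is at most
$$(1+\varepsilon/2)\{2\hat b+(z_{1-\alpha}+z_\beta)\zeta\delta\}=2(1+\varepsilon/2)\hat\omega(\delta).$$
A pair feasible for (3.1) becomes feasible for the problem defining $\omega_n$ after multiplication by $(1+4/F)^{-1/2}\{1-o(1)\}$. Thus $\hat\omega(\delta)\le(1+4/F)^{1/2}\{1+o(1)\}\omega_n$, which proves (a).

(b) Let $(f,g)$ attain $\omega_n$, put $c=1-\varepsilon/2$, and take $P_n^\pm=P_{\pm cf,\pm cg}$. These laws exist for large $n_1$ because $\|f\|_\infty+\|g\|_\infty\to0$ by (A.2). By Lemma S2 they satisfy the hypotheses of (a), with a suitable $c_*$.

By (C.2), the likelihood ratio to $P^\circ$ is $\prod_i(1\pm c\chi_i)$. Under $P^\circ$ the $\chi_i$ are independent and centred, with $\max_i\|\chi_i\|_\infty\to0$ and $\sum_iE\chi_i^2=\delta^2$. Taylor expansion and Lindeberg's theorem show that $\log(dP_n^+/dP_n^-)$ converges to $N(\pm2c^2\delta^2,4c^2\delta^2)$ under $P_n^\pm$.

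The test that rejects when $\underline\tau>\tau^\circ(x_0)-c\omega_n$ has asymptotic size at most $\alpha$ under $P_n^-$. By the Neyman–Pearson lemma, its limiting power under $P_n^+$ is at most $\Phi(2c\delta-z_{1-\alpha})<\beta$. The event in (b) implies rejection, since $1-\varepsilon<c$. ∎

#### D.3 Proof of Theorem 4.3

Let $m=m_1$. With all norms now taken on $\mathbb R^p$, define
$$\omega^*(R)=\sup\{f(0):\mathcal I_1\|f\|^2+\mathcal I_0\|f+g\|^2\le\delta^2,\ |f|_m\le R_1,\ |g|_m\le R\}.$$
Take $R=0$, $R_0$, or $\infty$ according as $m_0>m$, $m_0=m$, or $m_0<m$. We show that $\omega_n/\phi_m(n)\to\omega^*(R)$.

Put $h=n^{-1/(2m)}$, and rescale $f$ to $h^{p/2-m}f(x_0+h\,\cdot)$, and likewise $g$. The objective is divided by $\phi_m(n)$, the domain expands to $\mathbb R^p$, and the weights converge locally uniformly to $\mathcal I_s$. The bound on $|f|_m$ is unchanged, while the bound on $|g|_{m_0}$ becomes $h^{m_0-m}R_0$.

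For the upper limit, the rescaled maximizers $f$ are bounded in $H^m$ on every ball. The functions $g$ are bounded in $L_2$, and also in $H^{m_0}$ on every ball when $m_0\ge m$. Pass to weak limits along a subsequence. Then $f(0)$ converges, and the constraints persist by lower semicontinuity. If $m_0>m$, the limit of $g$ is a square-integrable polynomial and hence zero. The same argument shows that $\omega^*(R)$ is attained.

For the lower limit, approximate a maximizer by a strictly feasible pair in $C_c^\infty$, taking $g=0$ if $m_0>m$ and $g=-f$ if $m_0<m$. This pair is feasible in the rescaled problem for large $n$.

In the same way $\omega_n^{\rm rct}/\phi_m(n)\to\omega^\dagger(\mathcal I_1)$, where by scaling
$$\omega^\dagger(\mathcal I):=\sup\{f(0):\mathcal I\|f\|^2\le\delta^2,\ |f|_m\le R_1\}=c_{m,p}R_1^{p/(2m)}(\delta^2/\mathcal I)^{(2m-p)/(4m)}.$$
Define $\mathcal I^*$ by $\omega^\dagger(\mathcal I^*)=\omega^*(R)$. For $R=0$ we have $g=0$, which gives (a). For $R\ge R_1$ the choice $g=-f$ gives (c). For $0<R<R_1$ the choice $g=-(R/R_1)f$ gives the upper bound in (b).

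Suppose that $\mathcal I^*=\mathcal I_1$ in this last case. Then the $f$ of a maximizer also attains $\omega^\dagger(\mathcal I_1)$. That value is strictly increasing in $\delta$ and $R_1$, so both of its constraints are active. This forces $g=-f$ and $|g|_m=R_1>R$, a contradiction.

Finally, in case (b),
$$\omega^\dagger(\mathcal I^*)^2=\inf_{a,b>0}\frac{\delta^2+aR_1^2+bR_0^2}{(2\pi)^p}\int_{\mathbb R^p}\left\{\mathcal I_1+a|y|^{2m}+\frac{\mathcal I_0\,b|y|^{2m}}{\mathcal I_0+b|y|^{2m}}\right\}^{-1}dy.\tag{D.3}$$
Indeed, by Lagrange duality, $\omega^*(R_0)$ is the infimum over $a,b$ of the value obtained when the three squared constraints are added with weights $1,a,b$. To evaluate that value, apply Plancherel's identity, minimize over the Fourier transform of $g$ at each frequency, and use the Cauchy–Schwarz inequality. ∎

#### D.4 Proof of Theorem 4.4

Constants in $\lesssim$ do not depend on $\eta$ or $\xi$; those in $\lesssim_\eta$ may depend on $\eta$.

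*Step 1: deterministic facts.* We have $2^{-m}\le a_{j+1}/a_j\le2^{p/2-m}<1$. Put $d_j=\xi^{-1/2}(2^{-jm_0}+s_j)$. Then
$$\psi(N)\asymp\max_j\min\{a_j,(M_j/N)^{1/2}\},\qquad W_n\asymp W:=\max_j\min(a_j,\bar\epsilon_j)+\max_j\min(a_j,\epsilon_j,d_j).\tag{D.4}$$
To see this, split $d_j$ into its two terms. Each maximum is then of the order of the smallest value at which one of its decreasing geometric sequences crosses an increasing one. These crossings give the terms of $\psi$ and $W_n$, with one exception: $\xi^{-1/2}s_j$ may meet $a_j$ where $M_j\le\xi^{-1}$. There $\xi^{-1/2}s_j\ge\epsilon_j$, so this crossing is redundant. Taking $j=0$ shows that $W\ge n_1^{-1/2}$.

As $K$ increases, $v_K$ is nondecreasing and $\mathcal J_K=\{j\ge K:a_j>\eta v_K\}$ shrinks. Let $K^*=\min\{j:a_j\le\eta\epsilon_j\}$. Then $\mathcal J_{K^*}$ is empty, so $\hat K\le K^*$. For $K\le K^*$ we have $J_K\le J^*$. The definitions also give
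$$M_{K^*}\lesssim_\eta n_1^{p/(2m)},\qquad M_{J^*}\lesssim_\eta n^{p/(2m)},\qquad\bar\epsilon_{J^*}\lesssim_\eta\psi(n),\qquad v_{K^*}\lesssim_\eta\psi(n_1).$$
In particular, $K^*\le j_1$ and $J^*\le j_0$ for large $n_1$.

If $v_K=\bar\epsilon_{J^*}$ and $J_K<J^*$, then $a_{J_K}\le\eta\bar\epsilon_{J^*}<2^{p/2}a_{J^*-1}$, so $J^*-J_K\lesssim1$. Consequently $\epsilon_K+\bar\epsilon_{J_K}\asymp v_K$ for all $K\le K^*$.

*Step 2: normality for a given $K\le K^*$.* Let $J=J_K$, and let $\ell$ be as in (3.3). Conditions S1–S2 give $\kappa\gtrsim1$ and $1-\kappa\lesssim n_1/n$. Also $P_K\ell_1=P_K(x,\cdot)$ and $\Pi_0\ell_0=\ell_0$. Lemma S1(b) and orthogonality therefore give
$$V(\ell)\gtrsim\frac{\|P_K(x,\cdot)\|^2}{n_1}+\frac{\|(P_J-P_K)(x,\cdot)\|^2}{n}\ge\epsilon_K^2\vee\bar\epsilon_J^2\gtrsim v_K^2 .$$
The kernel bounds give $\|\ell_s\|^2/n_s\lesssim v_K^2$, so $V(\ell)\asymp v_K^2$. They also give $\|\ell_1\|_\infty\lesssim n_1v_K^2$ and $\|\ell_0\|_\infty\lesssim n\bar\epsilon_{J^*}^2$. Since $v_{K^*}\log n_1\to0$ and $\bar\epsilon_{J^*}\log n\to0$, Lemma S1(c) applies uniformly in $x$ and $K$.

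Put $\bar\lambda=\bar r_0-\tau$. This function does not depend on the training sample, and we do not need it to be close to $\lambda$. By the first bound in (C.1),
$$EU(\ell)-\tau(x)=(P_J\tau-\tau)(x)+\kappa(x)\sum_{j\in\mathcal J_K}Q_j\bar\lambda(x)+o(v_K).\tag{D.5}$$

*Step 3: the selection rule.* Let $\rho_j=\|Q_j\bar\lambda\|$ and $\rho_j'=\|Q_j(\bar r_0-\bar r_1)\|$. By (C.1), $|\rho_j-\rho_j'|\le s_j$ for large $n_1$.

The functions $Q_j\check\lambda_{F+1}$ and $Q_j\check\lambda_{F+2}$ are independent copies in a space of dimension $\lesssim M_j$. By Lemma S1(b), their covariance operator has norm $\lesssim1/n_1$. Their inner product $H_j$ thus has mean $\rho_j'^2$ and variance $\lesssim\rho_j'^2/n_1+s_j^4$. Use $|\hat\rho_j-\rho_j'|\le|H_j-\rho_j'^2|^{1/2}$ when $\rho_j'\le s_j$, and $|\hat\rho_j-\rho_j'|\le|H_j-\rho_j'^2|/\rho_j'$ otherwise. This gives
$$E|\hat\rho_j-\rho_j|\lesssim s_j.\tag{D.6}$$

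Define $\Lambda(K)=\xi^{-1/2}\sum_{j\in\mathcal J_K}\rho_j$ and $K^\circ=\min\{K:\Lambda(K)\le2\eta v_K\}$. Suppose $\hat K<K^\circ$, and put $K'=K^\circ-1$. By monotonicity, $\hat\Lambda(K')\le\eta v_{K'}$, whereas $\Lambda(K')>2\eta v_{K'}$. Hence
$$\xi^{-1/2}\sum_{j\in\mathcal J_{K'}}s_j\le\eta^2v_{K'},\qquad\xi^{-1/2}\sum_{j\in\mathcal J_{K'}}|\hat\rho_j-\rho_j|>\eta v_{K'}.$$
The first statement is nonrandom. When it holds, (D.6) and Markov's inequality show that the second has probability $\lesssim\eta$. Therefore $P(\hat K<K^\circ)\lesssim\eta$.

*Step 4: proof of (a).* Let $E'$ be the set where $\sum_{j\in\mathcal J_{K^\circ}}|Q_j\bar\lambda|>4\eta v_{K^\circ}$. This sum has $L_2$ norm at most $2\eta v_{K^\circ}\xi^{1/2}$, so $|E'|\le\xi/4$.

Let $E''$ be the union of all dyadic cubes $I$ with $|\tau|_{m,I}^2>2R_1^2|I|/\xi$. The maximal such cubes are disjoint, so $|E''|\le\xi/2$. Off $E''$, (A.1) gives $|P_j\tau-\tau|\lesssim a_j$ for every $j$.

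Take $E_n=E'\cup E''$. For $x\notin E_n$ and $K^\circ\le K\le K^*$, the bias (D.5) is $\lesssim\eta v_K+o(v_K)$. Given the training sample, $\hat K$ is independent of the first $F$ folds. Conditioning on $\hat K$ and applying Steps 2 and 3 proves (a).

*Step 5: proof of (b).* The conditional mean of $\tilde V(x)$ is $\lesssim v_{\hat K}^2$ uniformly in $x$, so it suffices to bound $v_{\hat K}$. Step 1 gives $v_{\hat K}\lesssim_\eta\psi(n_1)$.

Suppose now that $|\lambda|_{m_0}\le R_0$. Then (A.1) and (C.1) give $\rho_j\lesssim2^{-jm_0}+s_j$. By (D.6), $E\hat\Lambda(K)\lesssim_\eta\sum_{j\in\mathcal J_K}d_j$.

Let $K$ be the smallest level with $\epsilon_K>W/\eta$, so that $v_K\lesssim_\eta W$. For $j\in\mathcal J_K$, both $a_j$ and $\epsilon_j$ exceed $W$, so $d_j\le W$ by (D.4). As $d_j$ is a sum of two geometric sequences, $\sum_{j\in\mathcal J_K}d_j\lesssim W$. If $\hat K>K$, then $\eta v_{\hat K-1}<\hat\Lambda(\hat K-1)\le\hat\Lambda(K)$. Thus in all cases
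$$v_{\hat K}\le v_K+2^{p/2}\hat\Lambda(K)/\eta,$$
and $Ev_{\hat K}\lesssim_\eta W$.

*Step 6: proof of (c).* Since $d>m$ and smooth functions are dense in $H^m$, (A.1) gives $\|Q_j\lambda\|=o(2^{-jm})$ as $j\to\infty$.

Fix a large integer $i$ and put $K=J_0-i$. For large $n$, we have $v_K=v_0$ and $J_K=J_0\to\infty$. On the $i$ levels of $\mathcal J_K$, both $2^{-jm}$ and $\epsilon_j$ are of the order of $v_0$. Hence $\rho_j+s_j=o(v_0)$, and (D.6) gives $E\hat\Lambda(K)=o(v_0)$. So $P(\hat K\le J_0-i)\to1$ for each large $i$, and on this event $J_{\hat K}=J_0$.

It follows that $\|P_{\hat K}(x,\cdot)\|=o_P(\|P_{J_0}(x,\cdot)\|)$. By Lemma S1(b)–(c) and continuity, the variance ratio is
$$\{1-\kappa(x)\}^2+\kappa(x)^2\,\mathcal I_1(x)/\mathcal I_0(x)+o_P(1).$$
Since $\kappa\to\mathcal I_0/(\mathcal I_0+\mathcal I_1)$, the result follows. ∎

#### D.5 Proof of Theorem 4.5

By (D.4), it suffices to obtain the lower bounds $\min(a_j,\bar\epsilon_j)$ and $\min(a_j,\epsilon_j,d_j)$, up to a constant, for each level $j$. Write $M=M_j$ and $\pi=\max(20\xi,1/M)\le1$.

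*Step 1: the prior.* Fix a smooth bump supported inside the unit cube, with values in $[0,1]$ and equal to one on a set of measure $1/2$. Let $\varphi_I$ be its copy on the cube $I$ of level $j$. Let $H$ be the set where some $\varphi_I$ equals one, so that $|H|\ge1/2$. Draw the $\theta_I$ independently, equal to $u$ and $-u$ with probability $\pi/2$ each and to zero otherwise. Put $f_\theta=\sum_I\theta_I\varphi_I$.

Let $\mathcal G$ be the event that at most $100\pi M$ coordinates are nonzero. By Markov's inequality, $\mathcal G^c$ has probability at most $1/100$, and at most $1/50$ given any one coordinate. On $\mathcal G$,
$$|f_\theta|_k\lesssim2^{jk}\pi^{1/2}u\qquad(k=m,m_0).$$
Since $\pi^{1/2}a_j\lesssim2^{-jm}$, the constraint $|f_\theta|_m\le R_1$ holds on $\mathcal G$ whenever $u\le ca_j$ with $c$ small. The laws below are then defined for every $\theta$, because $a_j\le1$.

*Step 2: three constructions.* Let $u_0=\min(a_j,\epsilon_j,d_j)/10$. Then $\pi^{1/2}u_0\le2^{-jm_0}\vee s_j$. This follows from $u_0\le d_j/10$ if $\pi=20\xi$, and from $u_0\le\epsilon_j$ if $\pi=1/M$. The following cases thus cover both required bounds.

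1. Take $u=c\min(a_j,\bar\epsilon_j)$ and $P_\theta=P_{f_\theta,0}$.
2. If $\pi^{1/2}u_0\le2^{-jm_0}$, take $u=cu_0$ and $P_\theta=P_{f_\theta,-f_\theta}$.
3. If $\pi^{1/2}u_0\le s_j$, take the same $u$ and $P_\theta$ as in case 2.

In cases 2 and 3, the law of the RWD does not depend on $\theta$. Let $\mathbb P$ be the mixture law of the whole sample. Put $\mathbb Q=\mathbb P$ in cases 1 and 2, where $|\lambda|_{m_0}\le R_0$ on $\mathcal G$ for small $c$. In case 3, let $\mathbb Q$ be the sample law under $P^\circ$.

In case 3, (C.2) gives, for independent draws $\theta,\theta'$ and constants $0\le k_I\lesssim1/M$,
$$1+\chi^2(\mathbb P\,\|\,\mathbb Q)=E\Big(1+\sum_Ik_I\theta_I\theta_I'\Big)^{n_1}\le\prod_I\big[1+\pi^2\{\cosh(n_1k_Iu^2)-1\}\big].$$
Since $n_1k_Iu^2\lesssim u^2/\epsilon_j^2\le c^2$, the logarithm of the product is $\lesssim M\pi^2u^4/\epsilon_j^4=\pi^2u^4/s_j^4\le c^4$. So in every case the total variation distance between $\mathbb P$ and $\mathbb Q$ is at most $1/100$ for small $c$.

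By (C.2), changing one coordinate of $\theta$ changes the sample law by a Kullback–Leibler divergence $\lesssim nu^2/M$ in case 1, and $\lesssim n_1u^2/M$ otherwise. Both are $\lesssim c^2$. For $x\in H$, let $\mathbb P^{x,\pm}$ be the mixture conditional on the coordinate of the cube containing $x$ being $\pm u$. By Pinsker's inequality and convexity, each $\mathbb P^{x,\pm}$ is within $1/50$ of $\mathbb Q$ in total variation for small $c$.

*Step 3: coverage forces length.* For $\theta\in\mathcal G$, let $E_\theta$ be the set where coverage under $P_\theta$ is below $3/4$, so that $|E_\theta|\le\xi$. For $x\in H$ in the cube $I$,
$$\mathbb Q\{\tau^\circ(x)\pm u\notin{\rm CI}(x)\}\le\tfrac14+\tfrac1{50}+\tfrac1{50}+\Pr(\mathcal G,\ x\in E_\theta\mid\theta_I=\pm u).$$
Summed over the two signs and integrated over $H$, the last terms contribute at most $2\xi/\pi\le1/10$. Hence the set of $x\in H$ at which ${\rm CI}(x)$ contains both values has $\mathbb Q$-expected measure at least $\tfrac12(1-0.58)-0.1=0.11$.

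This set therefore has measure at least $1/20$ with $\mathbb Q$-probability at least $0.06$. On that event the average length is at least $u/10$. In case 3, this proves the claim at $P^\circ$. In cases 1 and 2, discarding $\mathcal G^c$ leaves probability at least $1/20$, and some $\theta\in\mathcal G$ attains it.

For intervals that ignore the RWD, case 1 applies with $\epsilon_j$ in place of $\bar\epsilon_j$, which gives $\psi(n_1)$. ∎
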